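\documentclass[runningheads,12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{latexsym,amssymb,amsmath}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Rig}{\mathrm{Rig}}
\newcommand{\Sat}{\mathrm{Sat}}

\title{Decision Problem of Bundled Fragments with Arbitrarily Many Boxes and Diamonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bundled Fragments with Arbitrarily Many Modalities}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bundle is a word of quantifiers and modalities used as one operator. For every single bundle, of any length, we determine whether the fragment of first-order modal logic that it generates is decidable, both over increasing and over constant domains. More generally, we classify every set of bundles that share one sequence of modalities, and every set in which no bundle mixes $\Box$ with $\Diamond$. Frames are arbitrary, and the language has no equality, constants or function symbols. When the shared sequence contains both modalities, there are exactly three obstructions to decidability. Two come from classical reduction classes. The third is modal: it arises from the classically decidable G\"odel prefix $\forall\forall\exists$ in front of a box.
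\end{abstract}

\section{Intro}

In a bundled fragment, quantifiers and modalities occur only in fixed combinations. Wang \cite{Wang} introduced the bundle $\exists\Box$. The four bundles with one quantifier and one modality, and their combinations, were studied in \cite{PRW,Liu,LPRW,JP}. Liu \cite{Liu} left $\Box\exists$ over constant domains open, and gave an undecidability reduction for the longer bundle $\Box\exists\exists$. This raises the modal counterpart of the classical problem of prefix classes \cite{BGG}: \emph{which words over $\{\exists,\forall,\Box,\Diamond\}$ generate a decidable fragment?}

Theorems~\ref{thm:alt} and~\ref{thm:pure} answer this for all bundles. Some instances are listed below, where $q$ is any word of quantifiers.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Bundle & Increasing Domain & Constant Domain\\
\hline
$\Box\exists$ & Decidable \cite{Liu} & Decidable\\
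$\Box\exists\exists$ & Decidable & Undecidable \cite{Liu}\\
\hline
$q\Diamond\Box\forall\forall\exists$ & Decidable & Decidable\\
$q\Diamond\forall\forall\Box\exists$ & Decidable & Decidable\\
$q\Diamond\forall\forall\exists\Box$ & Undecidable & Undecidable\\
\hline
$q\Diamond\forall\exists\Box\exists\exists$ & Decidable & Decidable\\
$q\Diamond\forall\exists\Box\exists\exists\exists$ & Undecidable & Undecidable\\
\hline
$\Diamond\Box\forall\forall\forall$ & Decidable & Decidable\\
$\Diamond\exists\Box\forall\forall\forall$ & Decidable & Undecidable\\
\hline
\end{tabular}
\end{center}

The main result is Theorem~\ref{thm:alt}, on bundles that contain both $\Box$ and $\Diamond$. To our knowledge their decision problem has not been studied; for propositional bundles of arbitrary shape see \cite{DY}. The decidable cases allow arbitrary quantifier alternation at the front of the bundle, and some lack the finite model property. Theorem~\ref{thm:pure} completes the classification. Its closest predecessors, both over increasing domains, are the loosely bundled fragment \cite{LPRW} and the decidability of $\exists\Box$ together with $\Box\exists$ \cite{JP}.

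Our proofs use several earlier ideas. Consistency of $\Diamond\Box$- and $\Box\Diamond$-formulas can be tested in pairs, as in monotone modal logic \cite{Vardi}. Our certificates extend G\"odel's criterion for the class $\forall\forall\exists^*$ (see \cite{BGG}). The new undecidability argument is modelled on the undecidability of universality for dag automata \cite{ANR}.

We give no complexity bounds. We also do not classify sets that combine a bundle containing both modalities with a bundle whose sequence of modalities is neither the same nor dual.

\section{Languages}

\begin{definition}[Bundles]
A bundle is a word $b=q_0\Delta_1q_1\cdots\Delta_mq_m$ with $m\geq1$, $\Delta_i\in\{\Box,\Diamond\}$ and $q_i\in\{\exists,\forall\}^*$. Its \textbf{depth} is $m_b=m$ and its \textbf{skeleton} is $\Delta_1\cdots\Delta_m$. The possibly empty word $q_i$ is its \textbf{block} of \textbf{level} $i$; $q_0$ is the first block and $q_m$ the last. The \textbf{dual} $\bar b$ is obtained by exchanging $\exists$ with $\forall$ and $\Box$ with $\Diamond$.
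\end{definition}

A word \emph{contains} another if it has it as a not necessarily contiguous subword.

\begin{definition}[$\LL_B$]
For a set $B$ of bundles, the formulas of $\LL_B$ are
$$\varphi::=P\bar x\mid\neg\varphi\mid(\varphi\land\varphi)\mid b\bar y\,\varphi,$$
where $P$ is a predicate of any arity, $b\in B$, and $\bar y$ supplies a variable for each quantifier of $b$.
\end{definition}

Vacuous quantification is allowed. Replacing a bundle by its dual does not change the fragment, so \emph{we always assume that the last modality of each $b\in B$ is $\Box$}. Put $\bar B=\{\bar b\mid b\in B\}$. We use positive normal form, in which formulas are built from literals by $\land$, $\lor$ and the words of $B\cup\bar B$. A formula is then a positive Boolean combination of its \textbf{components}, which are literals or begin with a bundle. Its \textbf{rank} is the nesting depth of bundles.

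\begin{definition}[Tails]
A bundle $b\in B$ is \textbf{pure} if it has no $\Diamond$, and \textbf{alternating} otherwise. For alternating $b$ with last diamond $\Delta_j$, put
$$r_b=q_j\cdots q_{m-1},\qquad \tail(b)=r_bq_m,\qquad \tail(\bar b)=\bar q_m.$$
\end{definition}

Thus a tail lists the quantifiers after the last diamond of a word.

\section{Semantics}

\begin{definition}[Models]
An increasing domain model is a tuple $(W,R,D,\delta,\{V_w\}_{w\in W})$. Here $(W,R)$ is a frame, $\emptyset\neq\delta(w)\subseteq D$, $wRv$ implies $\delta(w)\subseteq\delta(v)$, and $V_w$ interprets the predicates on $D$. It is a constant domain model if $\delta(w)=D$ for all $w$. At $w$, quantifiers range over the local domain $\delta(w)$ and modalities over the $R$-successors.
\end{definition}

Free variables are called \emph{parameters}. A set of formulas is satisfiable if it holds at some $w$ with its parameters interpreted in $\delta(w)$. All our sets are countable, so countable tree models suffice. Some auxiliary formulas have unary function symbols. These denote rigid total functions on the local domain of the root.

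Three notions depend on the semantics.

\begin{definition}
Over increasing domains, quantifiers of a word are \textbf{linked} if they lie in the same block. A quantifier is \textbf{late} if it lies in the last block, and \textbf{visible} if it lies in the first block.

Over constant domains, all quantifiers are linked and late, and a quantifier is visible if no $\Box$ stands to its left.

In both cases, a \textbf{loop} is a $\forall$ together with a linked $\exists$ to its right.
\end{definition}

\begin{theorem}\label{thm:alt}
Let $B$ be a non-empty set of alternating bundles with a common skeleton, and fix either semantics. Satisfiability for $\LL_B$ is undecidable if and only if one of the following holds.
\begin{itemize}
\item[(K)] The tail of some word of $B\cup\bar B$ has a loop with a $\forall$ to its right.
\item[(S)] For some $b,c\in B$, one of $\tail(b)$, $\tail(\bar c)$ has three late $\forall$. In addition, one of these two tails has a loop, or some word of $B\cup\bar B$ has a visible $\exists$.
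\item[(G)] For some $b\in B$, the word $r_b$ contains $\forall\forall\exists$ with all three quantifiers linked.
\end{itemize}
\end{theorem}

The letters refer to the prefix classes of Kahr, Sur\'anyi and G\"odel.

\begin{theorem}\label{thm:pure}
Let $B$ be a non-empty set of pure bundles, and let $d$ be the greatest common divisor of their depths. Call $B$ \textbf{wide} if some member contains $\forall$ or has a last block of length at least $2$. Over constant domains, satisfiability for $\LL_B$ is undecidable if and only if $B$ is wide. Over increasing domains, it is undecidable if and only if $B$ is wide and the blocks of its members satisfy one of the following.
\begin{itemize}
\item[(P1)] Some block contains $\forall\exists$, or some last block contains $\exists\forall$.
\item[(P2)] Some last block is non-empty and some first block contains $\exists$.
\item[(P3)] Some last block has length at least $2$ and some first block is non-empty.
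\item[(P4)] Some last block contains $\forall\forall$ and some block of level divisible by $d$ contains $\exists\forall$.
\end{itemize}
\end{theorem}

For example, $\{\Box\Box\forall\forall,\ \Box\exists\forall\Box\}$ is decidable over increasing domains, and becomes undecidable when the plain $\Box$ is added.

We need two standard tools. A \textbf{forest} is the algebra of terms over finitely many unary function symbols and generators $o_0,o_1,\ldots$. By Rabin's theorem \cite{Rabin}, the monadic second-order (MSO) theory of a forest, with the order on its generators, is decidable. So is the MSO theory of the tree $\omega^*$ with the child relation. When terms of a forest occur in a formula, the generators are read as parameters.

\begin{lemma}\label{lem:copy}
The following hold in either semantics.
\begin{enumerate}
\item A satisfiable set with parameters from a countable set $A$ holds at a world whose local domain includes $A$, each parameter denoting itself.
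\item A satisfiable formula with terms from a forest $\FF$ holds at a world whose local domain is $\FF$, each term denoting itself.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h:D'\to D$ be onto, and take preimages of all local domains and predicates. As there is no equality, $\varphi(\bar a)$ holds at a world of the new model iff $\varphi(h\bar a)$ holds there in the old one. For 1, take $D'=D\sqcup A$. For 2, only finitely many generators occur in the formula. So their interpretation extends to a homomorphism from $\FF$ onto the local domain of the root; let $h$ be the identity on the rest of $D$. \qed
\end{proof}

\section{Decidability results}

\subsection{One step over increasing domains}

In this subsection domains are increasing. A formula is \emph{simple} if it is built by $\land,\lor$ from literals and formulas $\forall\bar y\Box\alpha$ and $\exists\bar y\Diamond\alpha$, its \emph{constituents}. It is \emph{flat} if all these $\bar y$ are empty.

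\begin{lemma}\label{lem:small}
Let $\Gamma$ be a finite set of formulas, all built by $\land,\lor,\exists$ from the formulas in (a), or all built in this way from those in (b):
\begin{itemize}
\item[(a)] formulas $\sigma$ and $\forall x\,\sigma$ with $\sigma$ simple, and formulas $\forall\bar x\exists\bar y\forall\bar z\Diamond\alpha$;
\item[(b)] formulas $\forall\bar x\,\sigma$ with $\sigma$ flat.
\end{itemize}
Then satisfiability of $\Gamma$ reduces effectively to that of finitely many finite sets. Each consists of one instance of the body of an outermost $\Diamond$ and some instances of bodies of outermost $\Box$'s.
\end{lemma}
\begin{proof}
It suffices to bound the local domain of the root. We can then try all domains up to the bound, expand the outer quantifiers, choose disjuncts, check the literals, and test one successor for each $\Diamond$. Lemma~\ref{lem:copy} joins these successors to the root.

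Let $\Gamma$ hold at $w$. Fix true outer disjuncts and witnesses for the outer $\exists$. Let $C\subseteq\delta(w)$ consist of these witnesses, the parameter values and one arbitrary element. In case (b), shrink $\delta(w)$ to $C$.

In case (a), the type of $a\in\delta(w)$ is the set of constituents true for $x=a$. Let $A$ consist of $C$ and $n$ new elements for each realized type, where $n$ is the length of $\Gamma$. Call $h:A\to\delta(w)$ admissible if it fixes $C$ and preserves types. Take a root with domain $A$, and pull back its predicates along one admissible $h_0$. For every admissible $h$ and every successor $v$ of $w$, attach a copy of $v$ in which each $a\in A$ behaves as $h(a)$.

The literals and $\Box$-constituents in the type of $a$ remain true of $a$. Now consider a $\Diamond$-requirement, with values $\bar a$ for $x$ or $\bar x$. Take witnesses $\bar d$ for $h_0\bar a$ at $w$, and distinct new elements $\bar d'$ of the same types outside $\bar a$. Change $h_0$ to send $\bar d'$ to $\bar d$. The copies attached for this map provide the required successors for all values of $\bar z$. \qed
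\end{proof}

\begin{lemma}\label{lem:herbrand}
Let $\Gamma$ consist of formulas $q\bar x\,\Delta\alpha$, where $q$ is a word of quantifiers and $\Delta$ is a modality. Skolemize each $q$ with its own symbols. Let $H\neq\emptyset$ be the set of ground terms over these symbols, the parameters and any countable set of spare symbols. Let $\Gamma^\Box$ and $\Gamma^\Diamond$ be the sets of $H$-instances of the Skolemized bodies $\alpha$ following $\Box$ and $\Diamond$ respectively, with the elements of $H$ read as independent parameters. Then $\Gamma$ is satisfiable iff $\Gamma^\Box\cup\{\gamma\}$ is satisfiable for all $\gamma\in\Gamma^\Diamond$.
\end{lemma}
\begin{proof}
Given a model, evaluate $H$ in the local domain of the root and take a successor for $\gamma$. Conversely, attach the models from Lemma~\ref{lem:copy} to a root with local domain $H$. \qed
\end{proof}

\begin{lemma}\label{lem:pairs}
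Let the formulas of $\Gamma_1\neq\emptyset$ begin with words of one skeleton, which contains $\Diamond$. Let those of $\Gamma_2$ begin with words of the dual skeleton. If $\Gamma_2\cup\{\alpha\}$ is satisfiable for every $\alpha\in\Gamma_1$, then so is $\Gamma_1\cup\Gamma_2$.
\end{lemma}
\begin{proof}
Use induction on the position of the first $\Diamond$. Apply Lemma~\ref{lem:herbrand} with the same $H$ to $\Gamma_1\cup\Gamma_2$ and to each $\Gamma_2\cup\{\alpha\}$. If the skeleton starts with $\Diamond$, every set to be tested already arises from some $\Gamma_2\cup\{\alpha\}$. Otherwise such a set consists of one instance $\gamma$ from $\Gamma_2$ and all instances from $\Gamma_1$. Each of the latter is satisfiable together with $\gamma$, so the induction hypothesis applies. \qed
\end{proof}

\subsection{Alternating bundles: plays}

Until Corollary~\ref{cor:alt}, let $B$ be as in Theorem~\ref{thm:alt}, and suppose that (K), (S) and (G) fail. We may assume that $B$ is finite, by keeping only the bundles of the input formula. Let $m$ be the depth and $j$ the index of the last $\Diamond$ of the skeleton.

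A formula is on \emph{side 1} if it begins with a word of $B$, and on \emph{side 2} if it begins with a word of $\bar B$. A \emph{pair} consists of one formula from each side, beginning with $b$ and $\bar c$, say. Both formulas can be followed along a common path of length $m$: at every step, the side that has $\Diamond$ chooses the next world.

\begin{definition}[Moves]
Over increasing domains, the \textbf{moves} of a pair are the quantifiers of the two first blocks. Over constant domains, they are all quantifiers of $b$ and $\bar c$ of level less than $m$, except the $\forall$'s of $r_b$. Each side also has an \textbf{entry}, placed to the left of its word.

Let $P_i$ be the set of entries and moves that stand, on their own side, to the left of a $\Diamond$ of index at most $i$. Say that $e$ \textbf{precedes} $e'$ if $e$ is to the left of $e'$ on the same side, or if $e'$ is a move of level $i$ and $e\in P_i$.
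\end{definition}

The sets $P_i$ increase with $i$, are closed under going left, and contain only moves of level less than $i$. Hence precedence is a strict partial order and each $P_i$ is downward closed. A move is visible exactly when the other side's entry does not precede it.

Over constant domains, the failure of (K) and (G) gives $r_b\in\exists^*\forall^*$ or $r_b\in\exists^*\forall\exists^+$. In the second case the $\exists$'s after the $\forall$ are called \textbf{function moves}. They count as existential moves, and they are the last moves of side 1.

\begin{definition}[Plays]
Let $I_1,I_2$ be countable indexed families of formulas on the two sides, with parameters from a countable set $D\neq\emptyset$. The value of an entry is an index, that of a function move is a map $g:D\to D$, and that of any other move is an element of $D$. A \textbf{strategy} determines the value of each existential move from the values of its predecessors. A \textbf{play} gives values to both entries and all moves, following the strategy.

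The \textbf{outcome} of a play is the conjunction of its two formulas, with the moves deleted and their values substituted. For a function move we substitute $gx$, where $x$ is the universal variable of $r_b$. Over constant domains we also delete the modalities of $b$ and $\bar c$.
\end{definition}

The outcome \emph{of a pair} is the same formula with parameters and function symbols in place of values.

\begin{lemma}\label{lem:play}
$I_1\cup I_2$ holds at a world with local domain $D$ iff there is a strategy each of whose outcomes holds at a world with local domain $D$.
\end{lemma}
\begin{proof}
\emph{Increasing domains.} A strategy is a choice of Skolem functions for the first blocks, which gives the forward direction. Conversely, let $\Gamma_s$ be the set of formulas obtained from $I_s$ by playing the first block. If one of these sets is empty, the other holds on a chain that ends just before its first $\Box$. Otherwise two applications of Lemma~\ref{lem:pairs} show that $\Gamma_1\cup\Gamma_2$ is satisfiable. Its formulas begin with modalities, so after using Lemma~\ref{lem:copy} we can shrink the domain of the root to $D$.

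\emph{Constant domains.} Given a model, fix choice functions for the $\exists$'s and $\Diamond$'s. On the common path $w_0,\ldots,w_m$, the world $w_i$ depends only on the values in $P_i$. A witness of level $i$ depends only on $w_0,\ldots,w_i$ and the earlier values on its own side. This defines a strategy. The path does not depend on the universal variables of $r_b$, so the outcome holds at $w_m$.

Conversely, take as worlds of height $i$ the partial plays defined on $P_i$, with extension as the accessibility relation. A world of height $m$ extends to exactly one play, since the moves outside $P_m$ are existential. Put a model of its outcome there. Now evaluate a member of $I_s$ using the strategy. At each stage, the current world and the values already chosen on side $s$ together form a partial play. At a $\Diamond$ we pass to this partial play. At a $\Box$, any successor adds values only on the other side, so the invariant is preserved. At height $m$ the remaining formula follows from the outcome. \qed
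\end{proof}

\begin{lemma}\label{lem:ground}
Suppose that no word of $B\cup\bar B$ has a visible $\exists$. Let $\chi\in\LL_B$, and let $C$ be a finite non-empty set containing the parameters of $\forall\bar x\chi$. Then $\forall\bar x\chi$ is satisfiable iff the conjunction of its instances over $C$ is.
\end{lemma}
\begin{proof}
Only one direction needs proof. Let the instances hold at $w$, and let $h$ retract a countably infinite $D\supseteq C$ onto $C$. Let $I_s$ consist of the instances $L(\bar a)$ of side-$s$ components of $\chi$ such that $L(h\bar a)$ holds at $w$. Every pair is satisfiable, so it has a strategy over $D$ by Lemmas~\ref{lem:copy} and~\ref{lem:play}. Both entries precede every existential move, so these strategies combine into one. Apply Lemma~\ref{lem:play}, and pull back the predicates of the root along $h$. \qed
\end{proof}

\subsection{Alternating bundles: tasks}

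Function moves can force infinite models. Consider
$$\Diamond\forall x\exists y\Box\big((Qx\lor Px)\to Py\big)\ \land\ \Box\exists x\forall u\Diamond(Qu\land\neg Pu).$$
This formula is satisfiable with $y=x+1$ on $\omega$, but a Skolem function for $y$ can have no cycle. Our induction must therefore handle parameters that are arbitrarily long terms.

\begin{definition}[Tasks]
A \textbf{task} is a formula
$$\Theta(\bar c)=\forall x\exists\bar z\,\varphi(\bar c,x,f_1x,\ldots,f_ex,\bar z)\ \land\ \forall x\forall y\exists\bar z\,\psi(\bar c,x,y,\bar z)$$
with $\varphi,\psi\in\LL_B$. Its rank is the larger of their ranks. A formula $\chi(\bar c)$ with unary function symbols is \textbf{regular} if $\{\bar t\mid\chi(\bar t)\text{ is satisfiable}\}$ is MSO-definable in the forest over these symbols.
\end{definition}

All claims of regularity are effective: the MSO formula can be computed. The next lemma is the core of the paper.

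\begin{lemma}\label{lem:task}
If the outcomes of all pairs of rank at most $\rho$ are regular, then so are all tasks of rank at most $\rho$.
\end{lemma}
\begin{proof}
Fix $\Theta$, and let $\FF$ be the forest over $f_1,\ldots,f_e$. By splitting into cases, we may assume that the terms $t_i$ substituted for the $c_i$ are distinct. Call them the \emph{constants}. Conjoin to $\varphi$ copies of $\psi$ for $(x,x)$, $(x,c_i)$ and $(c_i,x)$. Conjoin to $\psi$ a copy for $(y,x)$. Each copy gets its own existential variables. The new task is equivalent to the old one. To satisfy it, it suffices to satisfy the first conjunct everywhere, and the second for one ordering of any two distinct non-constants.

An \emph{agent} is an element or an ordered pair of elements, at which the first or second conjunct is to be satisfied. Its \emph{inputs} are $x$, or $x,y$. Its \emph{outputs} are $\bar fx,\bar z$, or $\bar z$. A unary or binary \emph{profile} is a set of components of $\varphi$ or $\psi$ that propositionally implies that formula. A unary profile also lists some equations $f_\nu x=c_i$. Two components are \emph{opposite} if they are on different sides, or are literals with the same predicate and different signs.

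\medskip\noindent\textbf{Step 1: scripts and scenes.}
A script describes symbolically how a first and a second agent might conflict. Let $\GG$ be a forest with a function symbol for each function move. Its generators are the $c_i$, a reserved generator for each output and each other existential move of either agent, and infinitely many \emph{blanks}.

An \emph{opening} consists of a profile, a term of $\GG$ for each input, and a selection of the listed equations, at most one for each $f_\nu$. A selected output denotes the corresponding $c_i$. Every other output denotes its reserved generator.

A \emph{script} consists of two openings or one shared opening, two opposite components from the respective profiles, and a term for each universal move. Literals have no moves. The inputs and universal moves are its \emph{free slots}. The unselected outputs and existential moves are its \emph{witness slots}. Precedence extends to slots by replacing each entry with the inputs, followed by the outputs, of its opening. We impose two conditions.
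\begin{itemize}
\item The terms use only the $c_i$, blanks, and symbols of the script's witness slots.
\item Precedence remains acyclic when we add an edge from each witness slot to every free slot in whose term its symbol occurs.
\end{itemize}
A script is \emph{bad} if its outcome is unsatisfiable or, for literals, if the two argument tuples coincide.

A \emph{scene} $\pi$ is an opening for the first agent, possibly followed by a non-literal component of its profile and an initial segment of the visible moves of that component. It includes all visible function moves or none. Each free slot carries some $c_i$, a blank, or the generator of a preceding witness slot. Let $\GG_\pi$ consist of the terms built from the $c_i$, the blanks and the symbols of the witness slots of $\pi$. For $\bar u$ from $\GG_\pi$, say that $\pi$ \emph{forbids} a profile $\kappa$ at $\bar u$ if some bad script extends $\pi$ and has a second opening with profile $\kappa$ and inputs $\bar u$.

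Scripts have finitely many shapes, and occurrence of a symbol in a term is MSO-definable. So by hypothesis, badness and forbidding are MSO-definable in $\GG$.

\medskip\noindent\textbf{Step 2: certificates.}
A \emph{type} is a triple consisting of a unary profile and two sets of binary profiles. A \emph{table} consists of a non-empty set $\Sigma$ of types, a type $\sigma_i\in\Sigma$ for each $c_i$, and a non-empty set $K(\sigma,\sigma')$ of binary profiles for all $\sigma,\sigma'\in\Sigma$. There are finitely many tables.

Given a table, assign the types of $\Sigma$ periodically to the blanks, and assign $\sigma_i$ to $c_i$. A \emph{typing} of $\pi$ extends this assignment to a map $\tp:\GG_\pi\to\Sigma$. By recursion from longer scenes to shorter ones, call a typed scene \emph{good} if the following hold for all $u,u'\in\GG_\pi$.
\begin{enumerate}
\item[(i)] The unary profile of $\tp(u)$ is not forbidden at $u$.
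\item[(ii)] Some profile in $K(\tp(u),\tp(u'))$ is not forbidden at $(u,u')$.
\item[(iii)] If one of $u,u'$ is a blank occurring neither in $\pi$ nor in the other, then no profile in $K(\tp(u),\tp(u'))$ is forbidden at $(u,u')$.
\item[(iv)] No bad script with a shared opening extends $\pi$.
\item[(v)] If $\pi$ is just an opening, adding any non-literal component of its profile gives a good typed scene. If the next visible move is universal, adding it with any permitted term gives one. If it is existential, adding it (or the whole group of visible function moves) gives one for some extension of the typing.
\end{enumerate}
The table is a \emph{certificate} for $\bar t$ if it satisfies two conditions.
\begin{enumerate}
\item[(C1)] Consider any opening whose inputs are distinct blanks, with no selected equation. If its profile is that of the blank's type (unary case), or lies in $K$ of the two types (binary case), then it has a good typing.
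\item[(C2)] There is a map $\tp:\FF\to\Sigma$ with $\tp(t_i)=\sigma_i$ such that the following holds for every $a\in\FF$. The profile of $\tp(a)$ lists each equation $f_\nu x=c_i$ for which $f_\nu a=t_i$. Form the opening with this profile that selects exactly these equations. Its input is $c_i$ if $a=t_i$, and otherwise any blank of type $\tp(a)$. This opening has a good typing that gives each unselected $f_\nu x$ the type $\tp(f_\nu a)$.
\end{enumerate}
A typing is a finite tuple of sets, and the recursion has bounded length. So goodness is MSO-definable in $\GG$. By Rabin's theorem we can decide (C1), and we can decide each of the finitely many local requirements in (C2). Hence ``$\bar t$ has a certificate'' is effectively MSO-definable in $\FF$. It remains to show that this is equivalent to satisfiability of $\Theta(\bar t)$.

\medskip\noindent\textbf{Step 3: from a model to a certificate.}
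Let $\Theta(\bar t)$ hold at a world with local domain $D$, and fix Skolem functions for $\bar z$. Give each agent in $D\cup D^2$ the profile consisting of its true components and, if it is unary, its true equations. The type of $a\in D$ consists of its profile, the set of profiles of the pairs $(a,a')$, and the set of profiles of the pairs $(a',a)$. Let $\Sigma$ be the set of realized types, and let $\sigma_i$ be the type of the value of $t_i$. Let $K(\sigma,\sigma')$ collect the profiles of all pairs with these types, including diagonal pairs. Lemma~\ref{lem:play} gives a strategy for the true non-literal components, indexed by agent and component.

Given values in $D$ for the blanks, we can evaluate a script along its acyclic order. A free slot gets the value of its term. Outputs are computed by the $f_\nu$ and the Skolem functions, and existential moves by the strategy. This succeeds provided that the inputs of each opening evaluate to an agent with the stated profile. We then obtain a play, or two true literals. Therefore:
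\begin{equation}\label{eq:run}
\text{a script whose evaluation succeeds is not bad.}
\end{equation}

Let $\pi$ be a scene. Suppose that the blanks have values of their assigned types, and that the inputs of $\pi$ evaluate to an agent with the stated profile. The slots of $\pi$ do not depend on the other side, so every $u\in\GG_\pi$ has a value. Give $u$ the type of this value. We claim that this typed scene is good.

Conditions (i), (ii) and (iv) follow from (\ref{eq:run}), using the actual profiles of the values. For (iii), say that $u'$ is the blank, and let $\kappa\in K(\tp(u),\tp(u'))$. By the definition of types, the value $a$ of $u$ has a partner $a'$ such that $(a,a')$ has profile $\kappa$. Change the value of $u'$ to $a'$. This affects neither $\pi$ nor $u$, so (\ref{eq:run}) applies again. Condition (v) follows by induction, keeping the values of the blanks.

For (C1), send the input blanks to an agent with the required types and profile. For (C2), give each $a\in\FF$ the type of its value in the model, and send the input to this value.

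\medskip\noindent\textbf{Step 4: from a certificate to a strategy.}
Let $U\supseteq\FF$ be the term algebra with the following further operations. There is one for each variable of $\bar z$ in either conjunct, applied to the inputs. There is also one for each existential move and each choice of components at the entries preceding it. Its arguments are the values of all preceding inputs, outputs and non-function moves. For a function move it has one more argument, so that it determines a map $U\to U$. These operations define the outputs and a strategy.

A witness slot \emph{creates} its value or, if it is a function move, the range of its value. Depth now means term depth. We have:
\begin{itemize}
\item[(D)] An element created by a slot is deeper than the values of the preceding free slots. If the slot is a move, the element is deeper than the values of all preceding slots other than function moves.
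\end{itemize}

As agents take all elements of $U$ and, for any two distinct non-constants, one ordering $(u_1,u_2)$ in which $u_1$ is at least as deep as $u_2$. We shall assign types to elements and profiles to agents.

A \emph{history} is the concrete counterpart of a scene. It is an agent, possibly with a component of its profile and an initial segment of visible moves played according to the strategy, including all visible function moves or none. If some history creates $u$, there is a unique shortest such history $\pi(u)$, which can be read from the term $u$. For a history $\pi$ and $a\in U$, define a term $[a]_\pi$ as follows:
\begin{itemize}
\item it is $c_i$ if $a=t_i$;
\item it is the reserved generator, if $a$ is the value of a witness slot of $\pi$;
\item it is $g[a']_\pi$, if $a$ is the image of $a'$ under a function move of $\pi$ with symbol $g$;
\item otherwise it is a blank of type $\tp(a)$ set aside for $a$.
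\end{itemize}
Translating the free slots and selecting the true equations turns $\pi$ into a scene, which we also call $\pi$. By (D), extending a history does not change the translations of its free slots.

Choose good typings of these scenes so that extending a history extends its typing. Start from (C2) for unary agents in $\FF$ and from (C1) for all other agents, and continue by (v). Make the following assignments.
\begin{itemize}
\item Elements of $\FF$ get their types from (C2). Any other $u$ created by some history gets the type of $[u]_{\pi(u)}$. The remaining elements get arbitrary types in $\Sigma$.
\item A unary agent gets the profile of its type.
\item A binary agent $(u_1,u_2)$ gets a profile in $K(\tp(u_1),\tp(u_2))$. If $\pi=\pi(u_1)$ exists, use (ii) to choose one that $\pi$ does not forbid at $([u_1]_\pi,[u_2]_\pi)$.
\end{itemize}
All these choices are made by recursion on depth, with types before profiles at each depth. This is possible because the scene $\pi(u)$ and the term $[u]_{\pi(u)}$ depend only on types and profiles at depths below that of $u$. By construction, $[a]_\pi$ has type $\tp(a)$ for every history $\pi$ and every $a\in U$.

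\medskip\noindent\textbf{Step 5: there are no conflicts.}
Take agents $p,p'$, opposite components of their profiles and, unless these are literals, a play of them. Translate as above, now using all witness slots of both agents. This gives a script. To check acyclicity, let $|e|$ be the greatest depth of the value of a free slot preceding the witness slot $e$. If the symbol of $e$ occurs in a free slot preceding a witness slot $e'$, then $|e|<|e'|$ by (D). So there is no cycle.

We show that this script is not bad. If $p=p'$, this is (iv). Let $p\neq p'$.

\emph{Case 1: no input of either agent is created by a slot of the script.} Let $\pi$ be the opening of $p$. If the script were bad, $\pi$ would forbid the profile of $p'$ at $[p']_\pi$. For unary $p'$ this contradicts (i). For binary $p'$, one of its two inputs is not an input of $p$, and we contradict (iii).

\emph{Case 2: some input is so created.} Name the agents so that it is an input of $p'$, and let $u$ be the first created input of $p'$. By (D), the slot creating $u$ is not preceded by the inputs of $p'$. It is therefore an output or a visible move of $p$, and $\pi=\pi(u)$ is an initial part of the side of $p$.

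Consider a witness slot outside $\pi$. Either it is preceded by the inputs of $p'$, or it is a later visible move of $p$, in which case $u$ is the value of a preceding non-function slot. In both cases it creates only elements deeper than $u$. The free slots of $\pi$ have values less deep than $u$. The other input of $p'$, if there is one, is either not created or at most as deep as $u$. Hence the translation in the script agrees with $[\cdot]_\pi$ on all these elements. So if the script were bad, $\pi$ would forbid the profile of $p'$ at $[p']_\pi$.

For unary $p'$ this contradicts (i). For $p'=(u,u_2)$ it contradicts the choice of the profile. For $p'=(u_1,u)$, the element $u_1$ is neither a constant nor created by the script, and it is at least as deep as $u$. Its translation is then a blank occurring neither in $\pi$ nor in $[u]_\pi$. This contradicts (iii).

Thus the literals required by the profiles are consistent, and every outcome is satisfiable. Under the functions of a given play, $U$ is a forest, and the translation embeds it in $\GG$. By Lemma~\ref{lem:copy}, the outcome holds at a world with local domain $U$. By Lemma~\ref{lem:play}, all required non-literal components hold at the root of a tree model with local domain $U$. Interpret the predicates at the root so that the required literals hold. Then $\Theta(\bar t)$ holds there. \qed
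\end{proof}

\begin{lemma}\label{lem:outcome}
If all tasks of rank less than $\rho$ are regular, then so are the outcomes of all pairs of rank at most $\rho$.
\end{lemma}
\begin{proof}
Let the pair begin with $b=q_0\Delta_1\cdots q_m$ and $\bar c$. Leading existential quantifiers can always be replaced by new generators. Also, a conjunction of $\LL_B$-formulas under prefixes in $\forall^{\leq2}\exists^*$ is equivalent to a task.

\medskip\noindent\emph{Constant domains.} As (K) fails, both tails lie in $\exists^*\forall^*\exists^*$. If neither has three $\forall$, the outcome reduces to a task of smaller rank. Note that function symbols occur only when $\tail(b)$ has a single $\forall$, and only on that side. If one tail has three $\forall$, then, as (S) fails, both lie in $\exists^*\forall^*$ and there is no visible $\exists$. Lemma~\ref{lem:ground} reduces the outcome to an $\LL_B$-formula of smaller rank, which is a task with vacuous quantifiers.

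\medskip\noindent\emph{Increasing domains.} The outcome has no function symbols, so it suffices to decide its satisfiability for each pattern of equalities among its parameters. For $1\leq i\leq m$, an \emph{$i$-problem} is a finite set of $\LL_B$-formulas of rank less than $\rho$ under prefixes. One prefix is the part of $\bar c$ from block $i$ on. The others are the corresponding part of $b$, and there is exactly one of these if $i\leq j$. Deleting the two leading modalities of the outcome gives an equisatisfiable $1$-problem. We decide $i$-problems by downward induction on $i$.

\emph{Case $i=m$.} Argue as for constant domains, with the last blocks in place of the tails.

\emph{Case $j\leq i<m$ and $q_i\in\exists^*\forall^*$.} As (K) fails, block $i$ of $\bar c$ lies in $\forall^*\exists^*\forall^*$. Lemma~\ref{lem:small}(a) reduces the problem to $(i+1)$-problems.

\emph{Case $j\leq i<m$ and $q_i$ has a loop.} As (K), (G) and (S) fail, $q_i\cdots q_m\in\exists^*\forall\exists^+$ and $\tail(\bar c)\in\exists^*\forall^{\leq2}\exists^*$. Replace the leading $\exists$'s of side 1 by parameters. Apply Lemma~\ref{lem:herbrand} at levels $i,\ldots,m-1$, with infinitely many spare constants each time. The first universe $H$ is closed under the set $F_0$ of unary Skolem functions of side 1. From then on, each side-1 formula has one instance for every $a\in H$. Each of its later $\exists$'s contributes Skolem constants, which we write as $fa$ with a new symbol $f$.

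Regard all terms with other head symbols as generators of a forest, each with the level at which it appears. Then $H$ consists of the $F_0$-terms over generators of level $i$. Each later level adds its own generators, and the terms $fa$ with $a\in H$ for its own symbols $f$. Consider the possible tuples $\bar t$ of values for the variables of side 2. Up to a level-preserving renaming of generators other than parameters, they are exactly the tuples such that:
\begin{itemize}
\item each value lies in the universe of its level;
\item each existential variable receives a generator of its level that is not a parameter and does not occur in an earlier value.
\end{itemize}
This condition is MSO-definable. The problem is satisfiable iff, for all such $\bar t$, the set
$$\{q_m\varphi_\nu(a,\bar fa)\mid a\in H,\ \nu\}\cup\{\tail(\bar c)\,\psi(\bar t)\}$$
is satisfiable with terms read as independent parameters. Here the $\varphi_\nu$ and $\psi$ are the matrices of the two sides. With a new predicate $Z$, this set is equisatisfiable with
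$$\forall x\Big(Zx\to\bigwedge_\nu q_m\varphi_\nu(x,\bar fx)\land\bigwedge_{f\in F_0}Zfx\Big)\land\bigwedge_{o\in O}Zo\ \land\ \tail(\bar c)\,\psi(\bar t),$$
where $O$ consists of the parameters, the level-$i$ generators in $\bar t$, and one further generator of level $i$. In one direction, use Lemma~\ref{lem:copy}, interpret $Z$ as $H$, and let each $f$ form terms on $H$ and be arbitrary elsewhere. In the other, evaluate the terms, sending the remaining generators into $Z$. Since $|O|$ is bounded, the displayed formula reduces to an instance of a fixed task of smaller rank. The problem thus becomes an MSO sentence about a forest.

\emph{Case $i<j$.} Apply Lemma~\ref{lem:herbrand}. The side that has $\Box$ at step $i+1$ has a later $\Diamond$, at step $j$ or $m$. By Lemma~\ref{lem:pairs}, it suffices to test all pairs of instances, and these are $(i+1)$-problems. Their satisfiability depends only on the equalities among their parameters, and unsatisfiability persists when parameters are identified. So we test the finitely many equality patterns whose equations between Skolem terms are unifiable. \qed
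\end{proof}

\begin{corollary}\label{cor:alt}
In the setting of Theorem~\ref{thm:alt}, if (K), (S) and (G) fail, then satisfiability for $\LL_B$ is decidable.
\end{corollary}
\begin{proof}
There are no pairs of rank $0$. By Lemmas~\ref{lem:task} and~\ref{lem:outcome} and induction, every task is regular. Every $\LL_B$-formula is equivalent to a task, and Rabin's theorem applies. \qed
\end{proof}

\subsection{Pure bundles}

The next proof arranges witnesses in a tree, as the Skolem forests of \cite{JP} do.

\begin{proposition}\label{prop:narrow}
If a set $B$ of pure bundles is not wide, then satisfiability for $\LL_B$ is decidable in either semantics.
\end{proposition}
\begin{proof}
After inserting vacuous quantifiers and renaming bound variables apart, the input has the form $\theta$, where
$$\theta::=\forall x\,\alpha,\qquad \alpha::=\text{literal}\mid\alpha\land\alpha\mid\alpha\lor\alpha\mid\exists y\,\alpha\mid\Box\alpha\mid\forall\bar z\Diamond\theta.$$
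The variables in scope at an occurrence of $\alpha$ are the variable $x$ of the nearest enclosing $\theta$, the existential variables $y_1,\ldots,y_k$ bound in between, and the remaining ones $\bar u$. A set of assignments into the tree $T=\omega^*$ is \emph{thin} if all its members agree on $\bar u$, each $y_i$ is a child of $x$, and the value of $x$ determines the member. It is coded in MSO by the values of $\bar u$ and the sets of values of $x,y_1,\ldots,y_k$.

Let $\Gamma$ be a set of occurrences of formulas $\alpha$, with thin sets $F_\alpha$ over $E\subseteq T$. Let $s$ be an assignment into $E$ for $\theta$. By recursion on modal depth, define an MSO formula $\Sat_{\theta,\Gamma}(E,s,(F_\alpha)_{\alpha\in\Gamma})$. It asks for a non-empty $D\supseteq E$, with $D=T$ over constant domains. It also asks for thin sets over $D$ for the other occurrences in $\theta,\Gamma$ outside the scope of a modality, such that:
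\begin{itemize}
\item the set for the body of $\theta$ is $\{s[x\mapsto a]\mid a\in D\}$;
\item $F_{\alpha\land\beta}\subseteq F_\alpha\cap F_\beta$ and $F_{\alpha\lor\beta}\subseteq F_\alpha\cup F_\beta$;
\item each member of $F_{\exists y\alpha}$ has an extension in $F_\alpha$;
\item no two literals have complementary instances in their sets;
\item for each $\forall\bar z\Diamond\theta'$ and each extension $s'$ of a member of its set by values in $D$ for $\bar z$, we have $\Sat_{\theta',\Gamma'}(D,s',(F_{\Box\alpha})_{\alpha\in\Gamma'})$, where $\Gamma'$ collects the bodies of the outermost boxes.
\end{itemize}
If this formula holds, induction gives a model with root domain $D$ in which all listed instances are true.

Conversely, take a countable model and a map $h$ from $T$ that sends the children of each node onto the domain. Suppose that $h(E)\subseteq\delta(w)$ and that the $h$-images of the given instances hold at $w$. Put $D=h^{-1}(\delta(w))$. Define the sets from the top down, following true disjuncts and choosing one witness among the children of $x$ for each $\exists y$. They are thin, and the last clause holds by induction. Rabin's theorem finishes the proof. \qed
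\end{proof}

\begin{proposition}\label{prop:inc}
If a set $B$ of pure bundles satisfies none of (P1)--(P4), then satisfiability for $\LL_B$ over increasing domains is decidable.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:small} repeatedly. After $\ell\geq1$ steps, every formula begins at a block of level congruent to $\ell$ modulo $d$, and at most one of these blocks comes from $\bar B$. We check that the lemma always applies.

As (P1) fails, all blocks of $B$ lie in $\exists^*\forall^*$, and last blocks lie in $\exists^*\cup\forall^*$. So formulas beginning at a block other than the last fall under (a). If all last blocks are empty, (a) always applies. Otherwise, as (P2) fails, all $\LL_B$-formulas are simple. Then (a) applies unless some formula begins with a last block containing $\forall\forall$.

In that case all first blocks are empty, as (P3) fails. Then (b) applies unless the formula from $\bar B$ begins with an inner block containing $\forall\exists$. But then the block containing $\forall\forall$ comes from $B$, and $d$ divides $\ell$. This gives (P4), a contradiction. \qed
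\end{proof}

\section{Undecidability Results}

Write $c[\bar x]\chi$ for $\chi$ prefixed by the word $c$, where the quantifiers under discussion bind $\bar x$ and all others are vacuous. Put $c\langle\bar x\rangle\chi=c[\bar x]\chi\land\bar c[\,]\top$, where $\top$ is a fixed tautology. The second conjunct guarantees a common path.

\subsection{The G\"odel prefix in front of a box}

\begin{theorem}\label{thm:goedel}
In either semantics, satisfiability is undecidable for formulas
$$\forall x\forall y\exists z\,\Box\beta(x,y,z)\ \land\ \forall u\,\Diamond\gamma(u),$$
where $\beta$ and $\gamma$ are Boolean combinations of unary atoms, possibly with parameters.
\end{theorem}
\begin{proof}
It is undecidable whether a deterministic two-counter machine halts when started with empty counters \cite{Minsky}. Fix a machine with halting state $s_h$. Take as parameters its states and a symbol $o$. Let $\mathbb T$ be the set of terms built from them by a binary operation $[\cdot,\cdot]$. Code numbers by $\underline0=o$ and $\underline{n+1}=[o,\underline n]$, and configurations by $[s,[\underline k,\underline n]]$. Code a run $C_0,\ldots,C_n$ from the initial configuration by $[C_n,[\cdots,[C_0,o]\cdots]]$. Put $t_0=[C_0,o]$.

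Each transition gives a pattern in which every variable occurs at most twice. For example, incrementing the first counter gives
$$\big[\,[s',[[o,X],Y]],\ [[s,[X,Y]],Z]\,\big].$$
A test gives two patterns, in which the old counter is $o$ and $[o,X]$ respectively. A term \emph{fits} a pattern if it is an instance once repeated variables are made distinct. By determinism, a term fits at most one pattern. For $P\subseteq\mathbb T$, it \emph{$P$-matches} the pattern if, in addition, the two subterms at each repeated variable agree on membership in $P$. Define $H_P$ recursively: $t\in H_P$ iff $t=t_0$, or $t=[t',t'']$ $P$-matches a pattern and $t''\in H_P$.

We claim that $t\in H_P$ for all $P$ iff $t$ codes a run. Codes of runs clearly lie in every $H_P$. Conversely, let $t=[t',t'']\neq t_0$ lie in every $H_P$. Then so does $t''$, which codes a run by induction. Moreover $t$ $P$-matches one and the same pattern for all $P$. Taking singletons for $P$ shows that $t$ is a genuine instance of this pattern. So $t$ codes a run.

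Use predicates $H$, $P$, $E$, and $K^a$ for each parameter $a$. For $Q\in\{P,E,K^a\}$, add a predicate $Q_\pi$ for each position $\pi\in\{0,1\}^*$ up to the depth of $t_0$ and of the patterns, with $Q_\varepsilon=Q$. It is to mean that the subterm at $\pi$ exists and satisfies $Q$. Here $E$ is to hold everywhere and $K^a$ only at $a$. Then ``$z=t_0$'' and ``$z$ $P$-matches a pattern'' are expressed by Boolean combinations $\mathrm{init}(z)$ and $\mathrm{match}(z)$. Let $\beta$ be the conjunction of
\begin{gather*}
Ex,\qquad K^aa,\qquad \neg K^aa'\ \ (a'\neq a),\qquad \neg K^az,\\
Q_{0\pi}z\leftrightarrow Q_\pi x,\qquad Q_{1\pi}z\leftrightarrow Q_\pi y,\qquad \neg Q_\pi a\ \ (\pi\neq\varepsilon),\\
\neg Ha,\qquad Hz\leftrightarrow\big(\mathrm{init}(z)\lor(Hy\land\mathrm{match}(z))\big).
\end{gather*}
By induction on terms, the interpretations on $\mathbb T$ that satisfy all $\beta(t,t',[t,t'])$ are exactly the intended ones. There is one for each $P$, and in it $H=H_P$. Let $\gamma(u)=\neg(Hu\land K^{s_h}_{00}u)$.

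Suppose that the machine does not halt. By the claim, each $t\in\mathbb T$ satisfies $\gamma$ for some $P$. Give the root one such successor for each $t$. This is a model with constant domain $\mathbb T$.

Conversely, let the formula hold at $w$. A Skolem function for $z$ induces a map $\mathbb T\to\delta(w)$. For $t\in\mathbb T$, take a successor at which the image of $t$ satisfies $\gamma$, and pull its predicates back to $\mathbb T$. This gives an intended interpretation satisfying $\gamma(t)$. So no $t$ codes a halting run. \qed
\end{proof}

\begin{corollary}\label{cor:G}
In the setting of Theorem~\ref{thm:alt}, (G) implies undecidability.
\end{corollary}
\begin{proof}
Use $b[x,y,z]\beta\land\bar b[u]\gamma$, where $u$ is bound by the dual of the quantifier binding $z$. Let $i$ be its level, so that $j\leq i<m$. If the machine does not halt, take a chain of length $i$ that branches into chains of length $m-i$, ending in the successors used above.

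Conversely, in any model the common path up to $w_i$ is independent of $x,y,z,u$. The three quantifiers are linked, so $z$ has a Skolem function on $\delta(w_i)$. Each value of $u$ then leads to a world where $\gamma(u)$ and all the corresponding instances of $\beta$ hold. Conclude as before. \qed
\end{proof}

\subsection{Reductions from first-order logic}

Satisfiability is undecidable for first-order sentences $\alpha=\forall x\exists y\forall z\,\beta$, where $\beta$ is quantifier-free, has no equality and uses only binary predicates \cite{KMW}. With a new predicate $S$, the sentence $\alpha$ is equisatisfiable with
$$\alpha'=\forall x\exists y\,Sxy\ \land\ \forall x\forall y\forall z\,(Sxy\to\beta).$$
If $\alpha'$ has a model, each formula below holds in the one-world reflexive model carrying it. So we only need to recover a model of $\alpha$ or $\alpha'$ from a modal model.

\begin{proposition}\label{prop:KS}
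In the setting of Theorem~\ref{thm:alt}, each of (K) and (S) implies undecidability.
\end{proposition}
\begin{proof}
In the outer bundles below, only tail quantifiers are non-vacuous. So the common path $w_0,\ldots,w_m$ can be chosen independently of their values. We read the predicates at $w_m$.

For (K), use $c\langle x,y,z\rangle\beta$, with $x,y$ on the loop. The local domain at the level of the loop carries a model of $\alpha$.

For (S) with a loop, take a conjunction of a $b$-formula and a $\bar c$-formula. Apply $S$ to the variables of the loop, and apply $Sxy\to\beta$ to those of the three late $\forall$. If both belong to one tail, conjoin them there and give the other side the matrix $\top$. The local domain at the level of the loop carries a model of $\alpha'$.

For (S) with a visible $\exists$ in a word $e$, put $S^*xy=e[\,]Sxy$. Then $e[y]Sxy$ is equivalent to $\exists y\,S^*xy$; over constant domains this uses that $\exists$ commutes with $\Diamond$. Under the three late $\forall$ use the matrix $e[y']Sxy'\land(S^*xy\to\beta)$, and on the other side use $\top$. Then $\delta(w_m)$ carries a model of $\alpha'$, with $S^*$ as $S$. \qed
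\end{proof}

Corollaries~\ref{cor:alt} and~\ref{cor:G} and Proposition~\ref{prop:KS} prove Theorem~\ref{thm:alt}.

For pure bundles we force all worlds at a given distance to agree on the predicates. This device comes from \cite{PRW}, and is also used in \cite{Liu,LPRW}.

\begin{proposition}\label{prop:wide}
Let $B$ be a wide set of pure bundles. Satisfiability for $\LL_B$ is undecidable over constant domains. If one of (P1)--(P4) holds, it is also undecidable over increasing domains.
\end{proposition}
\begin{proof}
The operators $\Box^n$ and $\Diamond^n$ are expressible when $n$ is a sum of depths, in particular for all large multiples of $d$. Let
$$\Rig_n=\bigwedge_P(\Box^nPxy\lor\Box^n\neg Pxy),$$
where $P$ ranges over the predicates of $\alpha'$. Choose $e\in B\cup\bar B$ containing $\forall$, and put $n=3m_e$. Over constant domains let $\Xi=e\langle x\rangle\bar e\langle y\rangle e\langle z\rangle\beta$. Over increasing domains let $\Xi=e\langle x\rangle e\langle y\rangle e\langle z\rangle(Sxy\to\beta)$. Define
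$$\Psi=\begin{cases}
b[x]b[y]\Rig_n\land\Diamond^{2m_b}\Xi&\text{if some $b\in B$ contains $\forall$,}\\
\bar b[x,y](\Rig_n\land\Xi)&\text{otherwise, where $b\in B$ ends in $\exists\exists$.}
\end{cases}$$
If $\Psi$ holds at $w$, then some descendant $w'$ satisfies $\Xi$, and satisfies $\Rig_n$ for all $x,y\in\delta(w)$. The worlds at distance $n$ from $w'$ all induce the same structure on $\delta(w)$. Over constant domains, $\Xi$ says that this structure satisfies $\alpha$, and we are done.

Over increasing domains, it satisfies the universal conjunct of $\alpha'$. Let $k$ be the modal depth of $\Psi$. According to the case, use
\begin{align*}
&b[x,y]\Box^kSxy\land\Diamond^{m_b}\Psi&&\text{if a block of $b$ contains $\forall\exists$,}\\
&\bar b[x,y](\Box^kSxy\land\Psi)&&\text{if the last block of $b$ contains $\exists\forall$,}\\
&c\langle x\rangle\big(b[y]\Box^kSxy\land\Diamond^{m_b}\Psi\big)&&\text{if (P2) holds.}
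\end{align*}
In the last line, $c\in B\cup\bar B$ has $\forall$ in its last block and $b\in B$ has $\exists$ in its first. In each case $x$ and $y$ range over one local domain, and the substructure on that domain satisfies $\alpha'$.

Suppose that (P3) holds and (P1) fails. Then some $c\in B\cup\bar B$ ends in $\forall\forall$, and some $c'\in B\cup\bar B$ has $\exists$ in its first block. Use
$$c\langle x,y\rangle\big(\Rig_{m_{c'}+n}\land c'\langle y'\rangle\Diamond^nSxy'\land\Diamond^{m_{c'}}\Xi\big).$$
For (P4), let the last block of $b$ contain $\forall\forall$, and let block $i$ of $c$ contain $\exists\forall$, where $d$ divides $i$. For a large multiple $\ell$ of $d$, use
$$\Box^{\ell-m_b}\,b[x,y]\Rig_{m_c-i+\ell+n}\ \land\ \Diamond^{\ell-i}\,\bar c[x,y]\Diamond^\ell(\Diamond^nSxy\land\Xi).$$
In both formulas, the variables of $\Rig$ and of the requirement $\forall x\exists y\,Sxy$ are quantified at one world. The formula $\Rig$ defines a structure on its local domain, and the remaining parts make this structure a model of $\alpha'$. \qed
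\end{proof}

Propositions~\ref{prop:narrow}, \ref{prop:inc} and~\ref{prop:wide} prove Theorem~\ref{thm:pure}. Every bundle is pure or alternating, so the two theorems give:

\begin{corollary}
For every single bundle $b$ and either semantics, one can read from the word $b$, in polynomial time, whether satisfiability for $\LL_{\{b\}}$ is decidable.
\end{corollary}

\end{document}
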